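# Approximating Betweenness Centrality with a Near-Optimal Number of Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Betweenness centrality scores a vertex by the share of shortest paths that cross it. Riondato and Kornaropoulos showed that all these scores can be estimated within $\varepsilon$, with probability $1-\delta$, from $O(\varepsilon^{-2}\log(\mathsf{VD}/\delta))$ independently sampled shortest paths, where $\mathsf{VD}$ is the largest number of vertices on a shortest path. We lower the exponent from $2$ to $4/3$ by sampling the paths jointly. On every graph with positive weights, directed or not, our algorithm returns $O(\varepsilon^{-4/3}\log(\mathsf{VD}/(\varepsilon\delta)))$ shortest paths on which the same estimator is unbiased and has the same guarantee. The exponent is optimal: some undirected unweighted graphs with $\varepsilon^{-O(1)}$ vertices need $\Omega(\varepsilon^{-4/3}/\log^2(1/\varepsilon))$ paths, however they are chosen and weighted. The upper bound comes from cutting the paths at a few anchor vertices, which turns most of the traffic into a small number of single-sink flows.

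## 1 Introduction

The betweenness of a vertex is the probability that it is internal to a random shortest path between two random vertices. The standard exact algorithm runs a shortest-path search from every vertex [7], so on large networks one usually samples.

Riondato and Kornaropoulos [20] estimate the betweenness of $v$ by the fraction of sampled paths to which $v$ is internal. Their main theorem states that

$$O\left(\frac1{\varepsilon^{2}}\left(\log \mathsf{VD}(G)+\log\frac1\delta\right)\right)\tag{1}$$

paths make every estimate accurate within $\varepsilon$ with probability $1-\delta$. The sample is also a summary of the traffic in the network, and it is the object that dynamic algorithms store and repair [3].

For independent samples the factor $\varepsilon^{-2}$ is unavoidable, even on a path with three vertices. The VC-dimension bound behind (1) is also tight [20]. Neither fact prevents a sample of dependent paths from being much smaller.

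**Our contributions** We keep the estimator of [20] and change the way the paths are drawn.

- We give an algorithm that achieves the guarantee of [20], with unbiased estimates, using
$$O\left(\frac{1}{\varepsilon^{4/3}}\log\frac{\mathsf{VD}(G)}{\varepsilon\delta}\right)$$
paths (Theorem 5). It does not need to know $\mathsf{VD}(G)$. On a graph with $n$ vertices and $m$ edges its expected time is $\tilde O((n+m)/\varepsilon+\mathsf{VD}(G)/\varepsilon^{4/3})$, where $\tilde O$ hides powers of $\log(n/(\varepsilon\delta))$.
- We show that every graph has an $\varepsilon$-accurate sample of size $O(\min\{\varepsilon^{-4/3}\log^{2/3}(\mathsf{VD}(G)/\varepsilon),\ \varepsilon^{-2}\})$ (Theorem 3).
- We prove a lower bound of $\Omega(\varepsilon^{-4/3}/\log^2(1/\varepsilon))$ paths on graphs of size polynomial in $1/\varepsilon$ (Theorem 4). The exponent $4/3$ therefore cannot be lowered in either result.

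Sect. 2 reviews earlier work and Sect. 3 collects definitions and tools. The bounds on the sample size are proved in Sect. 4 and the algorithm is given in Sect. 5. Sect. 6 treats variants of betweenness.

## 2 Related work

Brandes and Pich [8] sample $O(\varepsilon^{-2}\log(n/\delta))$ sources and use all the paths that leave them. Riondato and Kornaropoulos [20] introduced the sampling of single paths and proved (1). ABRA [21], KADABRA [6] and Bavarian [10] add data-dependent stopping rules. SILVAN [19] has the sharpest published bound on the number of paths that we know of. It replaces the vertex-diameter with the average path length and takes the largest variance into account. All these methods draw independent samples, and their worst-case dependence on the accuracy is $\varepsilon^{-2}$.

Discrepancy theory beats independent sampling by repeated halving [17]. A range set with shatter function $O(k^d)$ has $\varepsilon$-approximations of size $O(\varepsilon^{-2d/(d+1)})$ [16]. In undirected graphs with *unique* shortest paths one can take $d=2$, so in that case the existence of samples of size $O(\varepsilon^{-4/3})$ follows from known results. With ties the VC-dimension is unbounded [20, Sect. 4.1], and this argument gives no fixed exponent below $2$.

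Bodwin et al. [4] study the transposed problem of coloring vertices so that all unique shortest paths are balanced. They obtain discrepancy $\tilde\Theta(n^{1/4})$. Their upper bound, like ours, trades a few groups that each err by at most one against a remainder handled at random. Our lower bound uses a layered graph modeled on those of [4, 5].

Randomized rounding along cycles is standard [11, 14], and we analyze it with a potential of the kind used by Bansal [2]. Our anchors are stable committees in the sense of [9, 13]. To select sources we use the self-balancing walk of Alweiss, Liu and Sawhney [1], with the extra identity coordinates of Harshaw et al. [12]. The new ingredient is the reduction from arbitrary shortest paths to a few single-sink flows. It recombines pieces of different paths, which is what lets it handle ties.

## 3 Preliminaries

### 3.1 Graphs and betweenness centrality

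Let $G=(V,E)$ be a directed or undirected graph with $n$ vertices, $m\ge1$ edges and positive edge weights $\mathsf w$. Let $d_{st}$ be the distance from $s$ to $t$, let $\mathcal S_{st}$ be the set of shortest paths from $s$ to $t$, and let $\sigma_{st}=|\mathcal S_{st}|$, with $\sigma_{tt}=1$. As in [20], if $t$ is unreachable then $\mathcal S_{st}$ contains only the empty path. The set of internal vertices of $p$ is $\mathsf{Int}(p)$. The *vertex-diameter* $\mathsf{VD}(G)$ is the largest number of vertices on a shortest path.

For a distribution $\mu$ on shortest paths, put
$$\mathsf b_\mu(v)=\Pr_{p\sim\mu}(v\in\mathsf{Int}(p)),\qquad \rho_\mu=2+\sum_{v\in V}\mathsf b_\mu(v)\le \mathsf{VD}(G).$$
For a bag (multiset) $S$ of shortest paths, $\mathsf b_S$ refers to the uniform distribution on $S$.

Let $\pi_s$ be the distribution that picks $t\neq s$ uniformly and then a uniform member of $\mathcal S_{st}$. Let $\pi=\frac1n\sum_s\pi_s$.

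**Definition 1.** The *betweenness centrality* of $v$ is $\mathsf b(v)=\mathsf b_\pi(v)$. A bag $S$ of shortest paths is an *$\varepsilon$-approximation* of $\mu$ if $\|\mathsf b_S-\mathsf b_\mu\|_\infty\le\varepsilon$.

Throughout, $\varepsilon,\delta\in(0,1)$. Running times count an arithmetic operation on path counts or probabilities as one step.

### 3.2 Tools

The first result is the unit-weight case of the theorem of Jiang, Munagala and Wang, restricted to deviations to one candidate.

**Theorem 1** ([13, Thm. 1]). *Suppose each of finitely many voters weakly orders the subsets of a finite set $V$, and never prefers a set to one of its supersets. For every integer $K\ge1$ there is $A\subseteq V$ with $|A|\le K$ such that, for each $v\in V$, at most a fraction $32/K$ of the voters strictly prefer $\{v\}$ to $A$.*

We write $\|M\|$ and $\|M\|_F$ for the operator and Frobenius norms of a matrix.

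**Theorem 2** ([15]; see [22, Cor. 2.4]). *There is an absolute constant $c>0$ such that, for every nonzero matrix $M$, every vector $y$ and a uniformly random sign vector $\xi$,*
$$\Pr\left(\|M\xi-y\|_2<\tfrac12\|M\|_F\right)\le2\exp\left(-c\|M\|_F^2/\|M\|^2\right).$$

The next lemma is a union bound that depends on the total variance instead of the number of variables.

**Lemma 1.** *Let $W_v$, $v\in V$, satisfy $\mathbb E e^{\lambda W_v}\le e^{\lambda^2\nu_v}$ for $|\lambda|\le1/20$. Suppose that $0\le\nu_v\le\nu$ and $\sum_v\nu_v\le Q\nu$, where $\nu>0$ and $Q\ge1$. Let $\ell=\ln(4Q/\delta)$. With probability at least $1-\delta$,*
$$\max_v|W_v|\le2\sqrt{\nu\ell}+40\ell .$$

*Proof.* Take $\lambda=\min\{\sqrt{\ell/\nu},1/20\}$ and $\psi(x)=e^{\lambda x}+e^{-\lambda x}-2\ge0$. By convexity of the exponential,
$$\mathbb E\psi(W_v)\le2(e^{\lambda^2\nu_v}-1)\le2(\nu_v/\nu)e^\ell .$$
If $|W_v|>2\ell/\lambda$ then $\psi(W_v)\ge e^{2\ell}-2\ge e^{2\ell}/2$. By Markov's inequality for $\sum_v\psi(W_v)$, this happens for some $v$ with probability at most $4Qe^{-\ell}=\delta$. □

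We also need the walk of [1]. We include the short proof for the form we use.

**Lemma 2.** *Let $z_1,\dots,z_J$ be vectors of Euclidean norm at most $1$, and let $c\ge1$. Put $Y_0=0$ and $Y_i=Y_{i-1}+\chi_iz_i$, where the sign $\chi_i$ is drawn with conditional mean $-\langle Y_{i-1},z_i\rangle/c$, truncated to $[-1,1]$. Then $\mathbb E\chi_i=0$. Moreover, any $n$ fixed vectors $u$ all satisfy $|\langle u,Y_J\rangle|\le c\|u\|_2$ with probability at least $1-2(J+n)e^{-c/2}$.*

*Proof.* Negating all signs preserves their law, so $\mathbb E\chi_i=0$. Let $I_i$ indicate that no truncation occurs in steps $1,\dots,i$. It is determined before $\chi_i$ is drawn. We show by induction that, for all $u$,
$$\mathbb E\left[I_ie^{\langle u,Y_i\rangle}\right]\le e^{c\|u\|_2^2/2}.$$
Put $u'=u-\langle u,z_i\rangle z_i/c$. When $I_i=1$, Hoeffding's lemma bounds the conditional mean of $e^{\langle u,Y_i\rangle}$ by $\exp(\langle u',Y_{i-1}\rangle+\langle u,z_i\rangle^2/2)$. The inductive step follows from $I_i\le I_{i-1}$ and $c\|u'\|_2^2\le c\|u\|_2^2-\langle u,z_i\rangle^2$.

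Hence $\Pr(I_i=1,\ |\langle u,Y_i\rangle|>c)\le2e^{-c/2}$ whenever $\|u\|_2\le1$. Apply this with $u=z_{i+1}$ to bound the probability that the first truncation occurs at step $i+1$. Then apply it at time $J$ to the $n$ given vectors, normalized. □

## 4 Small samples of shortest paths

In this section $\mu$ is any distribution on the shortest paths of $G$.

### 4.1 Anchors

**Definition 2.** Let $A\subseteq V$. The *anchor* of a path $p$ is its last internal vertex that lies in $A$. The *head* of $p$ is its prefix ending at the anchor, and $\mathsf{Tail}_A(p)$ is the set of internal vertices strictly after the anchor. If $p$ has no anchor, then $\mathsf{Tail}_A(p)=\mathsf{Int}(p)$. The *tail load* of $v$ is
$$\tau_A(v)=\Pr_{p\sim\mu}(v\in\mathsf{Tail}_A(p)).$$

Enlarging $A$ never increases a tail load. A few anchors suffice to make all tail loads small.

**Lemma 3.** *If $\mu$ has rational probabilities, then for every integer $K\ge1$ there is a set $A$ with $|A|\le K$ and $\max_v\tau_A(v)\le32/K$.*

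*Proof.* Regard the paths as voters, with multiplicities proportional to $\mu$. A path scores a set $A$ by the position of its anchor, with the lowest score when there is none. It strictly prefers $\{v\}$ to $A$ exactly when $v\in\mathsf{Tail}_A(p)$. Apply Theorem 1. □

At the price of a logarithm, such a set is easy to find.

**Lemma 4.** *For $\theta\in(0,1)$, one can find a set $A$ with $\max_v\tau_A(v)\le\theta$ and*
$$|A|\le\lceil4/\theta\rceil\left(1+\log_2(\rho_\mu/\theta)\right),$$
*using an expected $O(\log(\rho_\mu/\theta))$ evaluations of the vector of tail loads.*

*Proof.* Start from $A=\emptyset$ and let $B=\{v:\tau_A(v)>\theta\}$. Initially $|B|\le\rho_\mu/\theta$. While $B$ is nonempty, draw $h=\lceil4/\theta\rceil$ independent uniform vertices $v_1,\dots,v_h$ from $B$. Add them to $A$ if this at least halves $|B|$, and otherwise draw again. It suffices to show that each attempt succeeds with probability at least $1/2$.

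Let $v_0$ be one more uniform vertex of $B$, and fix a path $p$. At most one of $v_0,\dots,v_h$ is internal to $p$ and strictly later than all the others that are internal to $p$. By symmetry,
$$\Pr\left(v_0\in\mathsf{Tail}_{\{v_1,\dots,v_h\}}(p)\right)\le\frac1{h+1}\le\frac\theta4 .$$
So the new tail loads of the vertices in $B$ have expected sum at most $\theta|B|/4$. In expectation at most $|B|/4$ of them exceed $\theta$, and Markov's inequality gives the claim. □

### 4.2 Rounding

The heads that end at one anchor form a flow with a single sink. Such a flow can be made integral while changing the load of every vertex by at most one. We now round all these flows together.

Partition the support of $\mu$ into *classes*, so that the paths in a class either all have no anchor or all have the same source and the same anchor. Build a network with an origin $o$ and a sink $o'$ as follows.

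- For each $a\in A$ there is a *block*. It has a *vertex arc* $e_{a,v}=(v_a^-,v_a^+)$ for each $v$ that reaches $a$. It has an arc $(u_a^+,v_a^-)$ for each edge $(u,v)$ with $d_{ua}=\mathsf w(u,v)+d_{va}<\infty$. One more arc joins $a_a^+$ to $o'$.
- Each class $\kappa$ has its own *entry arc* $e_\kappa$ leaving $o$. It ends at $s_a^+$ if the class has source $s$ and anchor $a$, and at $o'$ if the class has no anchor.

The network is acyclic. If $\kappa$ has source $s$ and anchor $a$, the routes from $o$ to $o'$ that start with $e_\kappa$ correspond to the paths in $\mathcal S_{sa}$.

For an integer $r\ge1$, the procedure $\mathsf{Round}(\mu,A,r)$ has three steps.

1. For each path $p$, send $r\mu(p)$ units through the entry arc of its class and along its head, if any, to $o'$. Call the resulting flow $x$.
2. While some arc has non-integral flow, take a simple cycle of such arcs, ignoring directions. One exists because no node is incident to exactly one such arc. Let $\alpha,\beta>0$ be the smallest pushes in the two directions that make an arc of the cycle integral. Push $\alpha$ with probability $\beta/(\alpha+\beta)$, and $-\beta$ otherwise. Call the final integral flow $X$.
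3. Decompose $X$ into $r$ routes. For each route, with entry arc $e_\kappa$, independently draw a path from $\mu$ conditioned on $\kappa$. If it has an anchor, replace its head with the path that the route follows. Return the bag $S$ of these $r$ paths.

Step 2 terminates because integral arcs never change again. Every push has mean zero, so $\mathbb EX=x$, and each $X(e)$ is $\lfloor x(e)\rfloor$ or $\lceil x(e)\rceil$.

In step 3 the new head has the same end points and weight as the old one. The result is a walk of minimum weight, hence a shortest path, since weights are positive.

Let $q_\kappa(v)=\Pr_{p\sim\mu}(v\in\mathsf{Tail}_A(p)\mid p\in\kappa)$. Then
$$r\,\mathsf b_\mu(v)=\sum_{a\in A}x(e_{a,v})+\sum_\kappa x(e_\kappa)q_\kappa(v),\qquad r\,\mathsf b_S(v)=\sum_{a\in A}X(e_{a,v})+Z_v.\tag{2}$$
The sum over $\kappa$ equals $r\tau_A(v)$. Given $X$, the variable $Z_v$ is a sum of independent Bernoulli variables with total mean $\sum_\kappa X(e_\kappa)q_\kappa(v)$.

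**Lemma 5.** *The error $W_v=r(\mathsf b_S(v)-\mathsf b_\mu(v))$ has mean zero. For $|\lambda|\le1/20$ it satisfies $\mathbb Ee^{\lambda W_v}\le e^{\lambda^2\nu_v}$, where*
$$\nu_v=11\min\{|A|+r\tau_A(v),\ r\,\mathsf b_\mu(v)\}.$$

*Proof.* The mean is zero by (2) and $\mathbb EX=x$.

Fix $v$, and call the entry arcs and the arcs $e_{a,v}$ *marked*. A simple cycle contains at most two entry arcs, since they all leave $o$. It meets at most two blocks, since blocks are connected only through $o$ and $o'$. So it contains at most four marked arcs.

Let $c_e$ be coefficients that vanish on unmarked arcs and satisfy $|c_e|\le1/18$. We claim that
$$\mathbb E\exp\Big(\sum_ec_e(X(e)-x(e))\Big)\le\exp\Big(9\sum_ec_e^2\min\{x(e),1\}\Big).\tag{3}$$
During step 2, let $y_e\in[0,1]$ be the current flow on $e$ minus $\lfloor x(e)\rfloor$, and put
$$\Phi=\sum_ec_ey_e+9\sum_ec_e^2\,y_e(1-y_e).$$
Consider a push $\xi$ around a cycle $C$. It has mean zero and $|\xi|\le1$. It changes $\Phi$ by $g\xi-9R\xi^2$, where $R=\sum_{e\in C}c_e^2$, and where $g$ is determined before the push and satisfies
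$$|g|\le\sum_{e\in C}|c_e|(1+9|c_e|)\le\tfrac32\sum_{e\in C}|c_e|\le\min\{3\sqrt R,\ \tfrac13\}.$$
The last step uses that at most four terms are nonzero. Since $e^{u-u^2}\le1+u$ for $u\ge-1/2$, the push multiplies $e^\Phi$ by at most $1+g\xi$. Thus $e^\Phi$ is a supermartingale. Finally, $y_e(1-y_e)$ is at most $\min\{x(e),1\}$ at the start and is zero at the end. This proves (3).

Let $\lambda'=e^\lambda-1$. For $|\lambda|\le1/20$ we have $|\lambda'|\le1/18$, $\lambda'^2\le1.1\lambda^2$ and $\lambda'-\lambda\le\lambda^2$. Independence in step 3 gives
$$\mathbb E[e^{\lambda Z_v}\mid X]\le\exp\Big(\lambda'\sum_\kappa X(e_\kappa)q_\kappa(v)\Big).$$
Apply (3) with coefficient $\lambda$ on each $e_{a,v}$ and $\lambda'q_\kappa(v)$ on $e_\kappa$. Using (2) and $q_\kappa(v)^2\le q_\kappa(v)$, we get
$$\begin{aligned}\ln\mathbb Ee^{\lambda W_v}&\le(\lambda'-\lambda)\,r\tau_A(v)+9\lambda^2\sum_a\min\{x(e_{a,v}),1\}+9\lambda'^2\,r\tau_A(v)\\&\le11\lambda^2\Big(\sum_a\min\{x(e_{a,v}),1\}+r\tau_A(v)\Big).\end{aligned}$$
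The last bracket is at most $|A|+r\tau_A(v)$, and by (2) it is at most $r\,\mathsf b_\mu(v)$. □

With about $\sqrt r$ anchors the variance is $O(\sqrt r)$ at every vertex, whereas independent sampling can give $\Theta(r)$. This is the source of the exponent $4/3$.

**Theorem 3.** *Every distribution $\mu$ on shortest paths with rational probabilities, and $\pi$ in particular, has an $\varepsilon$-approximation of size*
$$O\left(\min\left\{\varepsilon^{-4/3}\log^{2/3}(\rho_\mu/\varepsilon),\ \varepsilon^{-2}\right\}\right).$$

*Proof.* For any rational distribution and any $r$, Lemma 3 with $K=\lceil\sqrt r\rceil$ gives a set $A$ with
$$|A|+r\tau_A(v)\le34\sqrt r\quad\text{for all }v.\tag{4}$$

We start with the bound $O(\varepsilon^{-2})$. Apply $\mathsf{Round}$ to the uniform distribution on a bag of $2r$ paths, with $A$ as in (4) and each distinct path in its own class. Each $x(e_\kappa)$ is a positive multiple of $1/2$, so $|X(e_\kappa)-x(e_\kappa)|\le x(e_\kappa)$. The draws in step 3 are now deterministic. By (2), every outcome satisfies $|W_v|\le|A|+r\tau_A(v)$. So any bag of size $2r$ has a $(34/\sqrt r)$-approximation of size $r$.

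For large $j$, rounding the probabilities gives an $(\varepsilon/2)$-approximation of $\mu$ of size $r2^j$. Halving it $j$ times adds error at most $\sum_{i\ge0}34/\sqrt{r2^i}\le117/\sqrt r$. Hence $r=\lceil(234/\varepsilon)^2\rceil$ suffices.

For the other bound let $L=\ln(\rho_\mu/\varepsilon)$. We may assume $L\le1/\varepsilon$, since otherwise $\varepsilon^{-2}$ is the smaller term. Take $r=\lceil C\varepsilon^{-4/3}L^{2/3}\rceil\ge CL/\varepsilon$ for a large constant $C$, and run $\mathsf{Round}(\mu,A,r)$ with $A$ as in (4). By Lemma 5, Lemma 1 applies with $\nu=374\sqrt r$, $Q=r\rho_\mu$ and $\delta=1/2$. Here $\ell=O(L\ln C)$. With probability at least $1/2$,
$$\|\mathsf b_S-\mathsf b_\mu\|_\infty\le\frac{2\sqrt{374\,\ell}}{r^{3/4}}+\frac{40\ell}r=\varepsilon\cdot O\left(\frac{\ln C}{C^{3/4}}\right),$$
which is at most $\varepsilon$ when $C$ is large. □

### 4.3 Tightness

We construct many graphs with different betweenness vectors whose shortest paths all come from one small family. The construction starts from a grid with randomly ordered costs, in the manner of [4, 5].

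Let $N$ be a large integer, let $B=2N^2$, and let $\gamma$ be a permutation of $[N]=\{1,\dots,N\}$. The undirected grid $\Gamma$ has vertices $(j,y)$ with $0\le j\le N$ and $y\in[2N]$. Vertex $(j-1,y)$ is joined to $(j,y)$ with weight $B$, and to $(j,y+1)$, if it exists, with weight $B+\gamma(j)$. The vertices in layers $j=0$ and $j=N$ are *terminals*, and the others are *inner*.

For $x,d\in[N]$, let $P_{x,d}$ be the $N$-edge path from $(0,x)$ to $(N,x+d)$ that climbs exactly at the steps with $\gamma(j)\le d$. It is the unique lightest $N$-edge path between its ends. Let $M$ be the incidence matrix whose rows are the inner vertices and whose columns are these $N^2$ paths.

**Lemma 6.** *There is an absolute constant $c>0$ such that, for a suitable $\gamma$, the following holds. For every affine subspace $\mathcal E$ of dimension at most $cN^2/\log N$, a uniformly random sign vector $\xi$ satisfies*
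$$\Pr\left(\mathrm{dist}_2(M\xi,\mathcal E)<N^{3/2}/6\right)\le2\exp(-cN^2/\log N).$$

*Proof.* The entries of $M^{\top}M$ count the inner vertices shared by two paths. Choose $\gamma$ uniformly, and fix $x,d,d'$ with $\Delta=|d-d'|\ge1$.

Given layers $j$ and $j'$, at most one $x'$ makes $P_{x',d'}$ meet $P_{x,d}$ in both. This requires that the $|j-j'|$ steps between the layers avoid $\Delta$ specified values of $\gamma$, which has probability at most $(1-\Delta/N)^{|j-j'|}$. Summing over $j,j'$ shows that the squared overlaps, summed over $x'$, have expectation at most $2N^2/\Delta$. For $d'=d$ their sum is at most $N^2$. So some $\gamma$ gives $\|M^{\top}M\|_F^2=O(N^4\log N)$. Fix it.

Let $\lambda_i$ be the eigenvalues of $M^{\top}M$. Their sum is $N^2(N-1)$. Those larger than
$$\Theta=2\sum_i\lambda_i^2\Big/\sum_i\lambda_i=O(N\log N)$$
contribute at most half of it. Let $\Pi$ be the orthogonal projection that removes the corresponding left singular vectors of $M$. Then $\|\Pi M\|^2\le\Theta$ and $\|\Pi M\|_F^2\ge N^3/4$.

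Let $\Pi'$ be the orthogonal projection that removes the directions of $\Pi\mathcal E$, and put $M'=\Pi'\Pi M$. Then $\|M'\|^2\le\Theta$, and for small $c$,
$$\|M'\|_F^2\ge N^3/4-\Theta\dim\mathcal E\ge N^3/9 .$$
The contraction $\Pi'\Pi$ maps $\mathcal E$ to a single point $y$, so $\mathrm{dist}_2(M\xi,\mathcal E)\ge\|M'\xi-y\|_2$. Apply Theorem 2 to $M'$. □

**Theorem 4.** *There is an absolute constant $c'>0$ with the following property. For every sufficiently small $\varepsilon$ there is an undirected unweighted graph with $\varepsilon^{-O(1)}$ vertices in which any shortest paths $p_1,\dots,p_r$ and real numbers $\alpha_1,\dots,\alpha_r$ satisfying*
$$\Big\|\mathsf b-\sum_{i=1}^r\alpha_i\mathbb 1_{\mathsf{Int}(p_i)}\Big\|_\infty\le\varepsilon$$
*have $r\ge c'\varepsilon^{-4/3}/\log^2(1/\varepsilon)$.*

*Proof.* Let $N=\lfloor(300\varepsilon)^{-2/3}\rfloor$ and take $\gamma$ from Lemma 6.

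First make shortest paths in $\Gamma$ unique. Add to each edge weight an independent uniform multiple of $N^{-10}$ in $(0,N^{-3}]$. By the isolation lemma [18], a given pair has a tie with probability at most the number of edges divided by the number of choices per edge, which is at most $4N^2/N^7$. There are $O(N^4)$ pairs, so some outcome has no ties. Fix it. The added weights sum to less than $1$.

For $T\subseteq[N]^2$, obtain $H_T$ from $\Gamma$ by adding two kinds of edges.

- Any two terminals in the same layer are joined by an edge of weight $B$.
- Two terminals in opposite layers are joined by a *bypass* of weight $NB-1$, unless they are the ends of some $P_{x,d}$ with $(x,d)\in T$.

Every edge has weight at least $B$, and crossing the grid costs at least $NB$. So each added edge is the unique shortest path between its ends.

For $(x,d)\in T$, the path $P_{x,d}$ has weight less than $(N+1)B-1$. A competing path that uses a bypass, or has more than $N$ edges, has weight at least $(N+1)B-1$. So $P_{x,d}$ is the unique shortest path between its ends.

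To obtain the unweighted graph $G_T$, multiply the weights by $N^{10}$, subdivide into unit edges, and attach $N^{17}$ leaves to each of the $4N$ terminals. There are $O(N^{15})$ vertices that are not leaves, so all but an $O(N^{-3})$ fraction of the pairs consist of two leaves. Each $(x,d)\in T$ carries $2N^{34}$ ordered pairs of leaves, and no other pair of leaves uses an inner vertex. Hence, for every inner vertex $v$,
$$\mathsf b(v)=\frac{(M\mathbb 1_T)_v}{8N^2}+O(N^{-3}),\tag{5}$$
and the error term is less than $\varepsilon$.

A shortest path of $H_T$ contains at most two terminals of each layer, so it has at most three added edges. Removing them leaves at most four shortest paths of $\Gamma$, each determined by its ends. The grid vertices internal to a shortest path of $G_T$ form a shortest path of $H_T$, or the empty set. Therefore, restricted to the inner vertices, every vector $\mathbb 1_{\mathsf{Int}(p)}$ belongs to a family of $N^{O(1)}$ vectors that does not depend on $T$.

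Suppose that every $G_T$ can be approximated with at most $r$ paths. Choose $T$ uniformly and put $\xi=2\cdot\mathbb 1_T-\mathbb 1$. By (5), $M\xi$ is within $32\varepsilon N^2$ in every coordinate of a point of $-M\mathbb 1+\mathcal F$, where $\mathcal F$ is spanned by at most $r$ vectors of the family. There are fewer than $2N^2$ coordinates, so the Euclidean distance is at most $32\sqrt2\,\varepsilon N^3<N^{3/2}/6$.

There are $N^{O(r)}$ choices of $\mathcal F$. By Lemma 6, either $r>cN^2/\log N$ or
$$1\le N^{O(r)}\cdot2\exp(-cN^2/\log N).$$
In both cases $r=\Omega(N^2/\log^2N)$. □

## 5 Algorithm

### 5.1 Approximation for all the vertices

Computing the flow $x$ for $\pi$ would amount to computing betweenness exactly. We therefore first replace $\pi$ with a mixture of a few distributions $\pi_s$. Below, $C$ is a large absolute constant.

**Algorithm 1.** *Input:* $G$, $\varepsilon$, $\delta$.

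1. Select a bag $U$ of sources as in Lemma 7, and let $\mu=\frac1{|U|}\sum_{s\in U}\pi_s$.
2. Set $L=\ln(\rho_\mu/(\varepsilon\delta))$, $r=\lceil C\varepsilon^{-4/3}L\rceil$ and $\theta=\varepsilon^{2/3}$.
3. Find a set $A$ with all tail loads at most $\theta$, using Lemma 4.
4. Let $S=\mathsf{Round}(\mu,A,r)$, with the paths classified by source and anchor (or lack of one), and the empty path in a class of its own.
5. Return $S$ and the estimates $\mathsf b_S(v)$, $v\in V$.

**Selecting the sources** We start from a nearly uniform bag of vertices and halve it repeatedly, keeping it balanced on some random shortest-path trees.

**Lemma 7.** *In time $\tilde O((n+m)/\varepsilon)$ one can select a random bag $U$ of $\tilde O(1/\varepsilon)$ vertices such that $\mu=\frac1{|U|}\sum_{s\in U}\pi_s$ satisfies $\mathbb E\,\mathsf b_\mu=\mathsf b$, and $\|\mathsf b_\mu-\mathsf b\|_\infty\le\varepsilon/2$ with probability at least $1-\delta/2$.*

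*Proof.* Put $\Lambda=\ln(10n^2/\delta)$, $h=1+\lceil\log_2n\rceil$, $k=\lceil C\Lambda^2/\varepsilon\rceil$ and $F_v(s)=\frac{n-1}n\mathsf b_{\pi_s}(v)$.

*Trees.* Draw $k$ independent trees as follows. Pick a uniform root $t\in V$. Every other vertex $u$ that reaches $t$ independently picks a successor $u'$ on a shortest path to $t$, with probability $\sigma_{u't}/\sigma_{ut}$. The tree path from $s$ is then uniform in $\mathcal S_{st}$.

Let $\hat F_v(s)$ be the fraction of the trees in which $v$ is internal to the path from $s$ to the root. Its mean is $F_v(s)$. By Hoeffding's inequality, except with probability $2n^2e^{-2\Lambda}$,
$$|\hat F_v(s)-F_v(s)|\le\sqrt{\Lambda/k}\quad\text{for all }s,v.\tag{6}$$

*Vectors.* In each tree, number the vertices $0,\dots,n-1$ in preorder, placing those outside the tree last. The vertices $s$ for which $v$ is internal to the tree path from $s$ form an interval. It is a disjoint union of at most $2h$ dyadic intervals of $[0,2^{h-1})$. Each number lies in exactly $h$ dyadic intervals.

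Use one coordinate for each pair of a tree and a dyadic interval. Let $\phi'(s)$ equal $(kh)^{-1/2}$ on the intervals that contain $s$. Let $u'_v$ equal $(h/k)^{1/2}$ on the dyadic pieces of the intervals of $v$. Both are zero elsewhere. Then
$$\|\phi'(s)\|_2=1,\qquad\langle u'_v,\phi'(s)\rangle=\hat F_v(s),\qquad\|u_v'\|_2^2\le2h^2 .$$
Put $\phi(s)=(\mathbb 1_{\{s\}},\phi'(s))$, where the first component lies in $\mathbb R^V$.

*Halving.* Start from a bag of size $K_0=k2^{h-1}\ge kn$. Give each vertex multiplicity $\lfloor K_0/n\rfloor$ or $\lceil K_0/n\rceil$, choosing uniformly which vertices get the larger value. The average of $F_v$ over this bag is within $1/k$ of its average over $V$.

To halve a bag of size $K$, let $D$ be the set of vertices of odd multiplicity, and split it into pairs $(s_i,s_i')$. The vectors $z_i=(\phi(s_i)-\phi(s_i'))/2$ have norm at most $1$, because each $\phi(s)$ is nonnegative and has squared norm $2$. Draw signs $\chi_i$ by Lemma 2 with $c=2\Lambda$. Add $\chi_i$ to the multiplicity of $s_i$, subtract it from that of $s_i'$, and divide all multiplicities by two.

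After $h-1$ rounds we have a bag $U$ of size $k$. The signs have mean zero, so each vertex has expected multiplicity $k/n$. Thus $\mathbb E\,\mathsf b_\mu=\mathsf b$.

*Error.* Assume (6) and consider one round. The vector $u_v=((F_v-\hat F_v)\mathbb 1_D,\ u'_v)$ is determined before the round. It satisfies $\langle u_v,\phi(s)\rangle=F_v(s)$ for $s\in D$. Since $|D|\le K$, we have $\|u_v\|_2^2\le K\Lambda/k+2h^2$.

The round changes the average of $F_v$ by $\frac2K\langle u_v,\sum_i\chi_iz_i\rangle$. By Lemma 2, except with probability $3ne^{-\Lambda}$, all these changes have absolute value at most
$$\frac{4\Lambda}K\sqrt{K\Lambda/k+2h^2}.$$
Summing over $K=2k,4k,\dots$ gives $O(\Lambda^2/k)$. Together with the initial error and the factor $n/(n-1)\le2$, this is at most $\varepsilon/2$ for large $C$. The total failure probability is at most $5n^2e^{-\Lambda}=\delta/2$.

The trees cost $k$ shortest-path searches. Each round takes $O(nkh)$ time, because $z_i$ has $O(kh)$ nonzero entries. The vectors $u_v$ are used only in the analysis. □

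**Analysis** We can now prove the main result.

**Theorem 5.** *Algorithm 1 returns a bag $S$ of*
$$r=O\left(\frac1{\varepsilon^{4/3}}\log\frac{\mathsf{VD}(G)}{\varepsilon\delta}\right)$$
*shortest paths such that $\mathbb E\,\mathsf b_S(v)=\mathsf b(v)$ for every $v$, and*
$$\Pr\left(\exists v\in V:\ |\mathsf b_S(v)-\mathsf b(v)|>\varepsilon\right)\le\delta .$$
*Its expected running time is $\tilde O((n+m)/\varepsilon+\mathsf{VD}(G)/\varepsilon^{4/3})$.*

*Proof.* The bound on $r$ follows from $\rho_\mu\le\mathsf{VD}(G)$. Lemmas 5 and 7 give $\mathbb E\,\mathsf b_S=\mathbb E\,\mathsf b_\mu=\mathsf b$.

*Accuracy.* Condition on $\mu$ and $A$. Lemma 4 gives $|A|=O(L/\theta)$, while $r\theta\ge CL/\theta$. So $|A|\le r\theta$ for large $C$. By Lemma 5, Lemma 1 applies with $\nu=22r\theta$, $Q=r\rho_\mu$ and failure probability $\delta/2$. Here $\ell=O(L\ln C)$. With probability at least $1-\delta/2$,
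$$\|\mathsf b_S-\mathsf b_\mu\|_\infty\le2\sqrt{\frac{22\,\theta\ell}r}+\frac{40\ell}r=\varepsilon\cdot O\left(\sqrt{\frac{\ln C}C}\right)\le\frac\varepsilon2 .$$
Lemma 7 accounts for the other half of the error and of the failure probability.

*Time.* Compute the shortest-path DAG of each $s\in U$. Read backwards, a path drawn from $\pi_s$ is a Markov chain. It starts at a uniform target and moves from $u$ to a predecessor $u'$ with probability $\sigma_{su'}/\sigma_{su}$ [20, Lemma 5]. Stop the chain when it first moves to a vertex of $A\cup\{s\}$.

One pass over the DAG gives the probability that the stopped chain uses each edge. These numbers determine the tail loads and the class probabilities, and for $A=\emptyset$ they give $\rho_\mu$. So steps 2 and 3 take expected time $\tilde O(|U|(n+m))$. Reversing the stopped chain draws the part of a path after its head, or a whole path with no anchor, conditioned on its class. With prefix sums this takes $O(\log n)$ time per edge.

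Given source $s$ and anchor $a$, the head is uniform in $\mathcal S_{sa}$ and independent of the rest of the path. Hence the flow in the block of $a$ is found by one backward search from $a$ and one pass, which splits the flow at each vertex among its successors $u'$ in proportion to $\sigma_{u'a}$.

The network has $O((|A|+1)(n+m))$ arcs, and $|A|=\tilde O(\varepsilon^{-2/3})$. With dynamic trees, the cycle rounding takes logarithmic time per arc [14]. Extracting the routes and writing the paths takes $\tilde O(r\,\mathsf{VD}(G))$ time beyond a scan of the network. □

### 5.2 Discussion

The sample size of Theorem 5 is below (1) by a factor $\Omega(\varepsilon^{-2/3}/\log(2/\varepsilon))$, for every graph and every $\delta$. The running time also has a polynomially better dependence on $1/\varepsilon$ than the $\tilde O((n+m)/\varepsilon^2)$ of [20], although it has more logarithmic factors.

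The two refinements of SILVAN [19] carry over. First, $\mathbb E\rho_\mu=\rho_\pi$. By Jensen's inequality, the expected sample size obeys the bound of Theorem 5 with the average path size $\rho_\pi$ in place of $\mathsf{VD}(G)$. Second, let $\beta=\max_v\mathsf b_\mu(v)$, which the algorithm can compute. Taking $\nu=11r(\beta+\varepsilon)$ in the proof shows that $O((\beta+\varepsilon)\varepsilon^{-2}L)$ paths also suffice. One may use the smaller of the two sizes.

## 6 Variants of betweenness centrality

We comment on the shortest-path variants considered in [20, Sect. 6]. The $\alpha$-weighted variant only changes the edge weights, so Theorems 3 and 5 apply as stated.

Theorem 3 allows any rational distribution on shortest paths, so it covers non-uniform demands between pairs. It covers $k$-bounded-distance betweenness, by moving the probability of the long paths to the empty path. It also covers edge betweenness, by placing a new vertex in the middle of each edge. In that case the returned paths are paths of the original graph, because $\mathsf{Round}$ keeps the end points of the paths it draws.

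## 7 Conclusions

On graphs whose vertex-diameter is polynomial in $1/\varepsilon$, the worst-case number of shortest paths needed to approximate all betweenness values is $\varepsilon^{-4/3}$, up to powers of $\log(1/\varepsilon)$. On every graph, an unbiased sample with this dependence on $\varepsilon$ and a logarithmic dependence on the vertex-diameter can be drawn efficiently.

We have not closed the logarithmic gaps. In particular, we do not know whether $O(\varepsilon^{-4/3})$ paths suffice with no dependence on the graph. Our only graph-independent bound is the $O(\varepsilon^{-2})$ of Theorem 3, which is an existence statement. We have not optimized the constants or evaluated the algorithm experimentally.
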